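# Optimal Deterministic Competitive Ratio for Congestion Problems with Non-Convex Costs and Weighted Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns online optimization with congestion effects, where arriving tasks are placed irrevocably on resources whose costs grow with their load. Fischer, Paccagnan and Vinci (APPROX 2025) found the optimal deterministic competitive ratio under two assumptions: tasks have unit weight, and costs are strictly convex.

We remove both assumptions. For any set of positive weights and any class of non-decreasing costs that vanish only at zero, we characterize the optimal deterministic ratio by an extremal problem on a single resource. The lower bound holds already for load balancing on identical resources, and a greedy algorithm with modified costs attains it. In full generality these modified costs depend on the history of each resource, and we prove only that they exist.

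We make the result concrete in three cases. For unit weights, the linear program of Fischer et al. gives the optimal ratio for every cost, whereas their formula can fall short by a factor approaching $e$, and never by more. For convex costs and weight sets closed under addition, we give an explicit formula. For the non-convex costs $\xi(q^k+x^k)$, $x>0$, with $1\le k\le p$, $0\le q\le Q$ and weights in $[1,\infty)$, the optimal deterministic ratio is exactly $\max\{Q+1,\,(2^{1/p}-1)^{-p}\}$.

**Keywords and phrases** Online Algorithms, Competitive Ratio, Greedy Algorithms, Congestion Games, Non-Convex Costs

## 1 Introduction

Load balancing, routing and energy-aware network design share a common structure. Every task occupies some resources, and every resource incurs a cost determined by its total load. When tasks must be served on arrival, one asks how closely an algorithm can track the best allocation in hindsight.

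Fischer, Paccagnan and Vinci [8] answered this for deterministic algorithms, unit weights and strictly convex costs. They associate a number $\mathsf{CR}(c)$ with each cost $c$ and prove that the optimal ratio for a class $\mathcal C$ is $\sup_{c\in\mathcal C}\mathsf{CR}(c)$. Their lower bound does not need convexity, but their matching upper bound does.

These assumptions exclude natural models. Tasks usually differ in size, and a resource that must be switched on before use has a non-convex cost. We determine the optimal deterministic ratio without either assumption.

### Our contribution and techniques

All results concern deterministic algorithms and non-decreasing costs that vanish only at zero. Weights are drawn from a set $W$ of positive reals.

- First, we define a quantity $\mathsf{BR}_W(c)$ and show that no algorithm has ratio below $\sup_{c\in\mathcal C}\mathsf{BR}_W(c)$, even for load balancing on identical resources (Theorem 1). For unit weights this improves the lower bound of [8] by a factor that can approach $e$, and cannot exceed it (Theorem 7).
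- Second, we show that a greedy algorithm with modified costs attains this bound for every $W$ and $\mathcal C$ (Theorem 5). The proof is non-constructive.
- Third, we construct the modified costs in the main special cases. For unit weights, and for convex costs with integer weights, they come from linear programs of size polynomial in a known bound on the load (Corollary 10). For costs with (dis)economies of scale and weights at least 1 they have a closed form, and we obtain the exact ratio (Theorem 11).

**Techniques.** In the hard instances of [8], the offline solution uses a resource only after the online algorithm has finished with it. Without convexity, the adversary can do better by using a resource early and then making the algorithm load it further. The obstacle is that the algorithm decides which resources receive further load.

We take this power away by splitting each pool of resources into many batches and continuing the game separately in each. All batches then have the same future, whatever the algorithm does, and the offline solution can serve the tasks of one batch with the resources of the next. This construction realizes every finitely supported dual solution of the linear program that governs greedy algorithms. The matching upper bound follows from Farkas' lemma and compactness.

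### 1.1 Related work

**Online load balancing.** Awerbuch et al. [1] analyzed greedy for weighted tasks and cost $x^p$. Caragiannis [6] showed that its ratio $(2^{1/p}-1)^{-p}$ is optimal among deterministic algorithms on unrelated machines. The halving instances of Section 5.2 belong to this tradition; see also [2]. As noted in [8], these optimality results do not cover general costs. Randomization can beat the deterministic ratio [5, 6, 10], and we do not study it here.

**Online congestion games.** The closest work is [8]. We borrow its greedy framework, its analysis of a feasible solution (our Lemma 3), and its device of offering only equally loaded resources. Linear programming duality for such problems was used earlier by Bilò [3]. Bilò and Vinci [4] showed that, under mild assumptions, load balancing is a worst case for greedy. Theorem 5 shows that it is also a worst case for the best deterministic algorithm.

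**Network design with (dis)economies of scale.** Emek et al. [7] studied costs $\xi(q^k+x^k)$ offline, and Nagarajan and Wang [12] studied them online. Let $p$ bound the exponents, let $Q\ge1$ bound the values $q$, and let weights be at least 1. The best upper bound we know is due to Li, Li and Nagarajan [11]:
$$2\max\{pQ/\ln s,\ (p/\ln s)^p\},\qquad s=1+1/\tau,$$
where $\tau$ is the approximation factor of the oracle that finds a cheapest action. For $\tau=1$, the known deterministic lower bound is $\Omega(Q+(p/\ln 2)^p)$ [12].

Theorem 11 gives $\max\{\tau(Q+1),(s^{1/p}-1)^{-p}\}$. This is smaller for every $\tau$, removes the factor $p$ in front of $Q$, and is exactly optimal for $\tau=1$. Comparing the cost with a linear term and a power term comes from [12], and our use of convexity in (8) follows [11]. The new step is to take a calibrated maximum of the two terms in place of their sum.

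### Organization of the manuscript

Section 2 states the model. Section 3 proves the lower bound and Section 4 matches it. Section 5 treats the three concrete cases, and Section 6 discusses pricing. One proof is postponed to the appendix.

## 2 Problem formulation

Fix a non-empty weight set $W\subseteq\mathbb R_{>0}$ and let $W_0=W\cup\{0\}$. A *cost function* is a non-decreasing map $c:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $c(0)=0$ and $c(x)>0$ for $x>0$.

An instance over a class $\mathcal C$ consists of a finite set $\mathcal R$ of resources, costs $c_r\in\mathcal C$, and tasks $t=1,\dots,T$. Task $t$ has a finite non-empty set $\mathcal A_t$ of *actions*, which are non-zero vectors in $W_0^{\mathcal R}$. An allocation $a$ selects $a_t\in\mathcal A_t$ for each $t$, and costs
$$C(a)=\sum_{r\in\mathcal R}c_r\Big(\sum_t a_{t,r}\Big).$$

An *online algorithm* is deterministic. It selects $a_t$ knowing $W$, the resources, their costs and $\mathcal A_1,\dots,\mathcal A_t$. Its *competitive ratio* is the supremum, over instances, of its cost divided by $\min_aC(a)$.

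The model of [8] is the case $W=\{1\}$, and that of [11, 12] is contained in the case $W=[1,\infty)$. In a *load balancing instance*, each task has one weight and must go to one of its admissible resources. Resources are *identical* if they share a cost function.

Let $W^*$ be the set of finite words over $W$, including the empty word $\varnothing$. We write $g\preceq h$ if $g$ is a prefix of $h$ (possibly empty or equal to $h$), $hv$ for $h$ followed by $v$, and $\|h\|$ for the sum of the letters of $h$. The *history* of a resource is the word of non-zero weights that the algorithm has placed on it so far.

## 3 Lower Bound on Competitive Ratio

We begin by describing what can happen to one resource. A *record* is a pair $(h,M)$, where $h\in W^*$ and $M$ is a finite multiset of *slots* $(g,v)$ with $g\preceq h$ and $v\in W$. The word $h$ is the final history of the resource. A slot $(g,v)$ means that the offline solution places weight $v$ on it at a time when its history is $g$. Let $M(g,v)$ be the multiplicity of a slot, and $\|M\|$ the total weight of the slots.

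A finitely supported random record $(H,M)$ is *balanced* if
$$\Pr[gv\preceq H]=\mathbb E[M(g,v)]\qquad\text{for all }g\in W^*,\ v\in W.\tag{1}$$
In words, the online and offline solutions make each kind of placement equally often. Define
$$\mathsf{BR}_W(c):=\sup\frac{\mathbb E\,c(\|H\|)}{\mathbb E\,c(\|M\|)},\tag{2}$$
where the supremum is over balanced records with $\Pr[H\ne\varnothing]>0$. By (1), the denominator is positive.

▶ **Theorem 1.** *For every weight set $W$ and class $\mathcal C$, every online algorithm has competitive ratio at least $\sup_{c\in\mathcal C}\mathsf{BR}_W(c)$. This holds even on load balancing instances with identical resources.*

**Proof.** Fix $c\in\mathcal C$, an algorithm, and a balanced record $(H,M)$ as in (2). The balanced distributions on a fixed finite set of records form a polytope defined by integer data. Its rational points are dense, so we may assume that all probabilities are rational, with common denominator $b$.

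Let $K$ be the maximum length of $H$ and put $\mu(g)=\Pr[g\preceq H]$. Fix an integer $N\ge2$ and set $n_j=bN^{K+1-j}$ for $0\le j\le K+1$. The instance has $n_0$ resources, all with cost $c$.

*The instance.* Tasks are generated by a recursive procedure $\mathrm{Play}(S,g)$, starting from $\mathrm{Play}(\mathcal R,\varnothing)$. In each call, $g$ has some length $j\le K$, $\mu(g)>0$, and $S$ consists of $n_j\mu(g)$ resources with history $g$. The call puts $S$ in a *pool* and runs rounds $i=1,\dots,N$. Round $i$ has two steps.

1. For each $v$ with $\mu(gv)>0$, release $n_{j+1}\mu(gv)$ tasks of weight $v$, one at a time. The admissible resources of a task are those currently in the pool. The resource chosen by the algorithm leaves the pool and joins a set $B_{i,v}$.
2. For each record of the form $(g,M')$, remove $n_{j+1}\Pr[(H,M)=(g,M')]$ further resources from the pool and *label* them $(g,M')$. They are never offered again.

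After round $N$, the call runs $\mathrm{Play}(B_{i,v},gv)$ for each non-empty $B_{i,v}$ in turn.

All these quantities are integers. Since $\mu(g)=\Pr[H=g]+\sum_v\mu(gv)$, each round removes exactly $|S|/N$ resources, so the pool suffices. The set removed in round $i$ is the *batch* $B_i$. The recursive calls satisfy the stated requirements, and every resource eventually receives a label whose first component is its final history. The algorithm is deterministic, so the procedure defines a fixed instance.

▶ **Lemma 2.** *Consider a call $\mathrm{Play}(S,g)$ with $g$ of length $j$, and a record $(h,M')$ with $g\preceq h$. Every batch of the call contains exactly $n_{j+1}\Pr[(H,M)=(h,M')]$ resources that end with label $(h,M')$. Hence $S$ contains $n_j\Pr[(H,M)=(h,M')]$ of them.*

The lemma follows by downward induction on $j$. If $h=g$, it is step 2. Otherwise $gv\preceq h$ for exactly one $v$, and the resources of $B_i$ with this label are those of $B_{i,v}$ with this label. The induction hypothesis for $\mathrm{Play}(B_{i,v},gv)$ counts them. If $\mu(gv)=0$, there are none.

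Applied to the first call, the lemma shows that the algorithm pays exactly $n_0\,\mathbb E\,c(\|H\|)$.

*The benchmark.* Consider a call $\mathrm{Play}(S,g)$ and a round $i<N$. By Lemma 2 and (1), the number of slots $(g,v)$ in the labels of the resources of $B_{i+1}$ is
$$n_{j+1}\,\mathbb E[M(g,v)]=n_{j+1}\,\mu(gv).$$
This is the number of tasks of weight $v$ in round $i$. Match these tasks to these slots, and send each task to the owner of its slot. This is admissible, because all of $B_{i+1}$ was in the pool throughout round $i$. No slot is used twice, because a resource takes part in at most one call with word $g$. Finally, send each task of round $N$ to the resource that the algorithm chose for it.

There are at most $n_0K$ tasks, and a $1/N$ fraction of them belong to last rounds. A resource labelled $(h,M')$ has benchmark load at most $\|M'\|$ if it receives no last-round task, and at most $\|M'\|+\|h\|$ in any case. Let $\Lambda$ be the maximum of the latter quantity over the support. The benchmark then costs at most
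$$n_0\,\mathbb E\,c(\|M\|)+\frac{n_0K}{N}\,c(\Lambda).$$
Letting $N\to\infty$, and then taking suprema over balanced records and over $c$, proves the theorem. ◀

## 4 Optimal Competitive Ratio via Modified Greedy Algorithms

A *modified cost* is a function $\hat\ell:W^*\times W\to\mathbb R_{\ge0}$. The value $\hat\ell(h,v)$ is the price of adding weight $v$ to a resource with history $h$. The total price paid along $h=(w_1,\dots,w_n)$ is
$$\hat L(h)=\sum_{j=1}^n\hat\ell\big((w_1,\dots,w_{j-1}),w_j\big).$$

**Algorithm 1** (Greedy with modified costs). Each resource $r$ has a modified cost $\hat\ell_r$, determined by $c_r$. When task $t$ arrives, choose the action $a\in\mathcal A_t$ that minimizes $\sum_{r:\,a_r>0}\hat\ell_r(h_r,a_r)$, where $h_r$ is the current history of $r$.

The *$\tau$-approximate* version, for $\tau\ge1$, may choose any action whose price is at most $\tau$ times the minimum.

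Let $\mathrm{LP}_W(c)$ be the problem of minimizing $\lambda$ over pairs $(\lambda,\hat\ell)$ subject to
$$\lambda\,c(v_1+\dots+v_m)\ \ge\ c(\|h\|)-\hat L(h)+\sum_{i=1}^m\hat\ell(h,v_i),\tag{3}$$
$$\hat\ell(hw,v)\ \ge\ \hat\ell(h,v)\ \ge\ 0,\tag{4}$$
for all $h\in W^*$, $m\ge0$ and $v,w,v_1,\dots,v_m\in W$. For $W=\{1\}$ this is the program $\mathrm{LP}(c)$ of [8].

We first show that feasible solutions give upper bounds, and then that the lower bound of Section 3 is feasible.

▶ **Lemma 3.** *Let $\tau\ge1$. Suppose that each $c\in\mathcal C$ has a modified cost satisfying (4), and satisfying (3) with its last sum multiplied by $\tau$, for a common $\lambda$. Then the $\tau$-approximate version of Algorithm 1 is $\lambda$-competitive.*

**Proof.** Let $h_r$ be the final history of $r$, and let $a^*$ be any allocation, with loads $x_r$. The price of the action chosen for task $t$ is at most $\tau$ times the price of $a_t^*$ at that time. By (4), prices only increase. Summing over tasks and applying (3) to each resource gives
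$$\sum_r\hat L_r(h_r)\ \le\ \tau\sum_r\sum_{t:\,a^*_{t,r}>0}\hat\ell_r(h_r,a^*_{t,r})\ \le\ \sum_r\big(\lambda c_r(x_r)-c_r(\|h_r\|)+\hat L_r(h_r)\big).$$
Hence $\sum_rc_r(\|h_r\|)\le\lambda C(a^*)$. ◀

▶ **Lemma 4.** *If $\lambda=\mathsf{BR}_W(c)$ is finite, there is a modified cost $\hat\ell$ such that $(\lambda,\hat\ell)$ is feasible for $\mathrm{LP}_W(c)$.*

**Proof.** Introduce a real variable $\pi(g,v)$ for each $g\in W^*$ and $v\in W$, and let $\Pi(h)=\sum_{gv\preceq h}\pi(g,v)$. With each record $(h,M)$ associate the inequality
$$\sum_{g,v}M(g,v)\,\pi(g,v)-\Pi(h)\ \le\ \lambda c(\|M\|)-c(\|h\|).\tag{5}$$

*Part 1: every finite subsystem of (5) is solvable.* Otherwise, Farkas' lemma gives a probability distribution on finitely many records for which the average left side vanishes identically and the average right side is negative. The coefficient of $\pi(g,v)$ in the average left side is $\mathbb E[M(g,v)]-\Pr[gv\preceq H]$. So the distribution is balanced and has $\mathbb E\,c(\|H\|)>\lambda\,\mathbb E\,c(\|M\|)$, contradicting (2).

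*Part 2: the whole system is solvable.* Use the values $\Pi(h)$ as variables, with $\Pi(\varnothing)=0$ and $\pi(g,v)=\Pi(gv)-\Pi(g)$. The record with history $gv$ and no slot, and the record with history $g$ and the single slot $(g,v)$, together give
$$0\le\Pi(gv)\le2\Pi(g)+\lambda c(v).$$
Define $U(\varnothing)=0$ and $U(gv)=2U(g)+\lambda c(v)$.

Given a finite subsystem, add these two records for every word that it involves and for all prefixes of such words. Solve the enlarged system by Part 1, and set $\Pi$ to zero on all other words. The result lies in $\prod_h[0,U(h)]$, which is compact by Tychonoff's theorem. Each inequality (5) involves finitely many coordinates, so it defines a closed subset of this space. By the finite intersection property, some $\Pi$ in the space satisfies all of them.

*Part 3: monotonicity.* Put $\hat\ell(h,v)=\max_{g\preceq h}\pi(g,v)$. This satisfies (4), since $\pi(\varnothing,v)=\Pi(v)\ge0$. Also $\hat L(h)\ge\Pi(h)$. Given $h$ and $v_1,\dots,v_m$, choose $g_i\preceq h$ with $\hat\ell(h,v_i)=\pi(g_i,v_i)$. Inequality (5) for the record with history $h$ and slots $(g_i,v_i)$ then implies (3). ◀

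Feasibility is preserved when $\lambda$ increases. Theorem 1 and Lemmas 3 and 4 therefore give our main result.

▶ **Theorem 5.** *For every weight set $W$ and every class $\mathcal C$ of cost functions, convex or not, the optimal deterministic competitive ratio equals $\sup_{c\in\mathcal C}\mathsf{BR}_W(c)$. When finite, it is attained by Algorithm 1. The optimal ratio is the same on load balancing instances with identical resources, and $\mathsf{BR}_W(c)$ is the value of $\mathrm{LP}_W(c)$.*

## 5 Computing modified cost functions

### 5.1 Unit weights

Here a history is just a load, so Algorithm 1 is the algorithm of [8]. As there, we write $\hat\ell(y+1)$ for the price at load $y$. Constraint (3) reads
$$\lambda c(x)\ge c(y)-\hat L(y)+x\hat\ell(y+1).$$
By Theorem 5, this algorithm is optimal for all costs. Its ratio can be expressed through a discrete form of the hypothesis of the Garsia–Neveu lemma [9].

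▶ **Corollary 6.** *$\mathsf{BR}_{\{1\}}(c)$ is the supremum of $\mathbb E\,c(Y)/\mathbb E\,c(X)$ over finitely supported pairs $(X,Y)$ of non-negative integers with $\mathbb EX>0$ and*
$$\mathbb E(Y-k)^+\le\mathbb E\big[X\,\mathbf 1\{Y\ge k\}\big]\qquad\text{for all }k\in\mathbb N_0.\tag{6}$$

**Proof.** Given a balanced record, let $Y=\|H\|$ and $X=\|M\|$, and let $M_j$ count the slots at load $j$. Then $\mathbb EM_j=\Pr[Y>j]$, and $M_j=0$ when $Y<j$. Summing over $j\ge k$ gives (6).

Conversely, suppose that (6) holds and that $\lambda=\mathsf{BR}_{\{1\}}(c)$ is finite. Take $\hat\ell$ from Lemma 4 and write $\hat\ell(y+1)=\sum_{k\le y}\delta_k$ with $\delta_k\ge0$. Then $\hat L(y)=\sum_k\delta_k(y-k)^+$, so (6) gives $\mathbb E\hat L(Y)\le\mathbb E[X\hat\ell(Y+1)]$. Averaging (3) yields $\mathbb E\,c(Y)\le\lambda\,\mathbb E\,c(X)$. ◀

To compare this with [8], call $(X,Y)$ *terminal* if there are $y\in\mathbb N_0$ and $x_0,\dots,x_y\in\mathbb N$ such that:

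- $Y\in\{0,\dots,y+1\}$ and $X=x_Y$, where $x_{y+1}=0$;
- $\Pr[Y>i]=x_i\Pr[Y=i]$ for all $i\le y$.

The probabilities of $Y$ are then proportional to the coefficients in formula (1) of [8]. Thus $\mathsf{CR}(c)$ is the supremum of $\mathbb E\,c(Y)/\mathbb E\,c(X)$ over terminal pairs.

By [8, Theorems 1 and 7], $\mathsf{CR}(c)=\mathsf{BR}_{\{1\}}(c)$ for strictly convex $c$. The next theorem, proved in Appendix A, measures how far this can fail in general.

▶ **Theorem 7.** *Every cost function satisfies $\mathsf{CR}(c)\le\mathsf{BR}_{\{1\}}(c)\le e\cdot\mathsf{CR}(c)$. The constant $e$ cannot be replaced by a smaller one.*

### 5.2 Weighted tasks and convex costs

Assume that $W$ is closed under addition, as are $\mathbb N$, $[1,\infty)$ and $\mathbb R_{>0}$. We look for modified costs that depend only on the current load.

▶ **Lemma 8.** *Let $P:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be convex with $P(0)=0$, and suppose that*
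$$\tau\big(P(y+x)-P(y)\big)\le\lambda c(x)+P(y)-c(y)\qquad\text{for all }x,y\in W_0.\tag{7}$$
*Then $\hat\ell(h,v)=P(\|h\|+v)-P(\|h\|)$ satisfies the hypothesis of Lemma 3 for $c$. The cost $c$ need not be convex.*

**Proof.** The function $P$ is non-decreasing and has non-decreasing increments, which gives (4). Let $y=\|h\|$, so that $\hat L(h)=P(y)$. The map $v\mapsto P(y+v)-P(y)$ is convex and vanishes at $0$, hence is superadditive. So $\sum_i\hat\ell(h,v_i)\le P(y+x)-P(y)$ for $x=\sum_iv_i$, and (7) applies. ◀

A *chain* is a sequence $0=y_0<\dots<y_n$ whose consecutive differences lie in $W$. Define
$$\mathsf{WR}_W(c):=\sup_{\text{chains},\ n\ge1}\ \frac{\sum_{i=0}^{n-1}2^{-i-1}c(y_i)+2^{-n}c(y_n)}{\sum_{i=0}^{n-1}2^{-i-1}c(y_{i+1}-y_i)}.$$

▶ **Theorem 9.** *Let $W$ be closed under addition. Every cost satisfies $\mathsf{BR}_W(c)\ge\mathsf{WR}_W(c)$. If $c$ is convex, equality holds and, when the value is finite, it is attained by a function $P$ as in Lemma 8 with $\tau=1$.*

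**Proof.** Given a chain, put $w_i=y_{i+1}-y_i$. Let $I$ equal $i$ with probability $2^{-i-1}$ for $i<n$, and equal $n$ otherwise. Let $H=(w_0,\dots,w_{I-1})$. Let $M$ consist of the single slot $(H,w_I)$ if $I<n$, and be empty otherwise. This record is balanced, because $\Pr[I>i]=\Pr[I=i]$ for $i<n$. Its quotient (2) is the one displayed above, which proves the inequality.

Now let $c$ be convex and $\lambda=\mathsf{WR}_W(c)<\infty$. Set $F(0)=0$, and for $z\in W$ let
$$F(z)=\inf_{\text{chains with }y_n=z}\ \sum_{i=0}^{n-1}2^{n-1-i}\big(\lambda c(y_{i+1}-y_i)-c(y_i)\big).$$
The definition of $\lambda$ gives $F\ge c$ on $W_0$. Extending a chain by one step gives
$$F(y+x)\le2F(y)-c(y)+\lambda c(x)\qquad(y\in W_0,\ x\in W).$$

Let $P$ be the convex envelope of $F$. That is, $P(y)$ is the infimum of $\mathbb EF(Z)$ over finitely supported $Z$ with values in $W_0$ and mean $y$. Then $P$ is convex and $P(0)=0$. Jensen's inequality gives $P\ge c$, which is (7) for $x=0$. For $x\in W$ and any such $Z$, it also gives
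$$P(y+x)\le\mathbb EF(Z+x)\le2\,\mathbb EF(Z)-c(y)+\lambda c(x).$$
Taking the infimum over $Z$ proves (7). Lemmas 8 and 3 and Theorem 1 now give $\mathsf{BR}_W(c)\le\lambda$. ◀

▶ **Corollary 10.** *Suppose it is known that no allocation loads any resource above $\bar m\in\mathbb N$. Suppose also that $W=\{1\}$, or that $W=\mathbb N$ and the costs are convex. Then modified costs with ratio at most $\sup_{c\in\mathcal C}\mathsf{BR}_W(c)$ are obtained by solving, for each cost in the instance, a linear program of size polynomial in $\bar m$.*

**Proof.** For $W=\{1\}$, keep only the constraints of $\mathrm{LP}_W(c)$ with $x,y\le\bar m$, as in [8, Corollary 8]. For $W=\mathbb N$, take variables $\lambda,P(1),\dots,P(2\bar m)\ge0$, set $P(0)=0$, and impose convexity and (7) for $x,y\le\bar m$ with $\tau=1$. The proofs of Lemmas 3 and 8 use no other constraints on these instances. The optimal values are at most $\mathsf{BR}_W(c)$ by Lemma 4 and Theorem 9, respectively. ◀

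### 5.3 Costs with (dis)economies of scale

For reals $p\ge1$ and $Q\ge0$, let $\mathcal C_{p,Q}$ be the class of costs with $c(0)=0$ and
$$c(x)=\xi\,(q^k+x^k)\quad(x>0),\qquad\text{where }\xi>0,\ \ 1\le k\le p,\ \ 0\le q\le Q.$$

▶ **Theorem 11.** *Let $W=\mathbb N$ or $W=[1,\infty)$.*

1. *For every $\tau\ge1$, there are closed-form modified costs with which the $\tau$-approximate version of Algorithm 1 has ratio at most $\max\{\tau(Q+1),\,((1+1/\tau)^{1/p}-1)^{-p}\}$ on $\mathcal C_{p,Q}$.*
2. *The optimal deterministic ratio on $\mathcal C_{p,Q}$ is exactly $\max\{Q+1,\,(2^{1/p}-1)^{-p}\}$.*
3. *For $W=\mathbb N$ and a single such cost $c$ with exponent $k$, it is exactly $\max\{\sup_{n\in\mathbb N}n\,c(1)/c(n),\,(2^{1/k}-1)^{-k}\}$.*

**Proof.** *Upper bounds.* Fix $c$. Since (7) is invariant under scaling $c$ and $P$ together, assume $\xi=1$. Put
$$\sigma=q^k,\quad s=1+\frac1\tau,\quad\rho=(s^{1/k}-1)^{-k}\ge1,\quad\gamma=\sup_{x\in W}\frac{x\,c(1)}{c(x)},\quad\lambda=\max\{\tau\gamma,\rho\}.$$
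We exhibit a function $P$ satisfying (7). If $k=1$, take $P(y)=c(1)y$. Then $P\ge c$ on $W_0$ and $\tau c(1)x\le\lambda c(x)$, which suffices.

If $k>1$, put
$$\theta=s^{-1/k},\qquad\beta=\frac1{(\tau+1)(1-\theta)}>1,\qquad z=\Big(\frac{\sigma}{\beta-1}\Big)^{1/k},\qquad\alpha=\max\{c(1),\beta z^{k-1}\},$$
and take the convex function
$$P(y)=\max\{\alpha y,\ \beta y^k\}.$$
Convexity of $x^k$ gives $(x+y)^k\le\theta^{1-k}y^k+(1-\theta)^{1-k}x^k$. Our parameters satisfy $\tau\beta(\theta^{1-k}-1)=\beta-1$ and $\tau\beta(1-\theta)^{1-k}=\rho$. Hence
$$\tau\beta\big((x+y)^k-y^k\big)\le(\beta-1)y^k+\rho x^k\qquad(x,y\ge0).\tag{8}$$

We need two facts.

(a) *$P\ge c$ on $W_0$.* For $y\ge z$ we have $\beta y^k\ge\sigma+y^k$. If $z>1$, the convex function $\sigma+y^k-\alpha y$ is non-positive at $y=1$ and at $y=z$, hence on $[1,z]$.

(b) *$\tau\alpha x\le\lambda c(x)$ for $x\in W$.* If $\alpha=c(1)$, this follows from the definition of $\gamma$. Otherwise, (8) with $y=z$ gives
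$$\tau\beta z^{k-1}x\le\tau\beta\big((x+z)^k-z^k\big)\le\sigma+\rho x^k\le\rho\,c(x).$$

Fact (a) is (7) for $x=0$. Let $x\in W$ and $y\in W_0$. If $P(x+y)=\alpha(x+y)$, the left side of (7) is at most $\tau\alpha x$, and (7) follows from (a) and (b). If $P(x+y)=\beta(x+y)^k$, then by (8) the left side is at most
$$(\beta-1)y^k+\rho x^k\ \le\ P(y)-c(y)+\sigma+\rho x^k\ \le\ P(y)-c(y)+\rho\,c(x).$$
So (7) holds in both cases.

For $x\ge1$ we have $x(q^k+1)\le q\max\{q,x\}^k+x^k\le(q+1)c(x)$, so $\gamma\le Q+1$. Moreover $\rho$ increases with $k$, because $s^{1/k}-1$ is at most 1 and decreases with $k$. Lemmas 8 and 3 now give claim 1 and the upper bounds in claims 2 and 3.

*Lower bounds.* With probability $n/(n+1)$, let $H=(1)$ with no slot. With probability $1/(n+1)$, let $H=\varnothing$ with $n$ slots $(\varnothing,1)$. This record is balanced, so $\mathsf{BR}_W(c)\ge n\,c(1)/c(n)$. For $k=1$ and $q=Q$, this tends to $Q+1$ as $n\to\infty$.

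Next take $y_i=\lfloor\Lambda(2^{i/k}-1)\rfloor$ for $0\le i\le n$, which is a chain for large $\Lambda$. As $\Lambda\to\infty$, the rounding and the term $q^k$ become negligible, and Theorem 9 gives
$$\mathsf{BR}_W(c)\ \ge\ (2^{1/k}-1)^{-k}\cdot\frac1n\sum_{i=0}^{n-1}\big(1-2^{-i/k}\big)^k.$$
The average tends to 1 as $n\to\infty$. Theorem 1 completes the proof of claim 3 and, taking $k=p$ here, of claim 2. ◀

## 6 Beyond Online Optimization – A Pricing Perspective

The interpretation through taxes given in [8] extends to our setting. Suppose each task is a myopic agent whose private cost is a known sum of per-resource terms. Let every resource charge the difference between $\hat\ell_r$ and its term, with a negative charge acting as a subsidy. The agents then execute Algorithm 1.

Any deterministic online intervention, combined with a fixed tie-breaking rule, is an online algorithm. By Theorem 5, none of them has a better worst-case ratio than these charges, although each resource sets its charge from its own history alone.

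For weighted tasks and arbitrary non-convex costs, we do not know whether optimal prices can be computed efficiently, or whether they can be made to depend on the load alone.

## A Missing Proof of Theorem 7 from Section 5

For a terminal pair and any $G:\mathbb N_0\to\mathbb R$ with $G(0)=0$,
$$\mathbb E\,G(Y)=\sum_i\big(G(i+1)-G(i)\big)\Pr[Y>i]=\mathbb E\big[X\big(G(Y+1)-G(Y)\big)\big].\tag{9}$$
Taking $G(y)=(y-k)^+$ shows that terminal pairs satisfy (6). Hence $\mathsf{CR}(c)\le\mathsf{BR}_{\{1\}}(c)$ by Corollary 6.

**The upper bound.** Let $\lambda=\mathsf{CR}(c)<\infty$. Our first step adapts Part 1 of the proof of [8, Lemma 6]. Given $x_0,\dots,x_y\in\mathbb N$, define $G(0)=0$ and
$$G(j+1)=G(j)+\frac{\lambda c(x_j)+G(j)-c(j)}{x_j}\qquad(0\le j\le y).$$
For the corresponding terminal pair, (9) rearranges to
$$\Pr[Y=y+1]\,\big(G(y+1)-c(y+1)\big)=\lambda\,\mathbb E\,c(X)-\mathbb E\,c(Y)\ge0.$$
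Let $F(j)$ be the infimum of $G(j)$ over all choices of $x_0,\dots,x_{j-1}$, and put $\sigma_j=F(j)-c(j)$. Then $\sigma_0=0$, $\sigma_j\ge0$, and
$$F(j+1)-F(j)\le\frac{\lambda c(x)+\sigma_j}{x}\qquad(x\in\mathbb N).\tag{10}$$

Now take a balanced record, with $X$, $Y$ and $M_j$ as in the proof of Corollary 6, and let $K$ be the maximum value of $Y$. With the convention $0/0=0$, put
$$\phi_j=\Pr[Y>j]=\mathbb EM_j,\qquad m_j=\mathbb E[M_j/X],\qquad b_j=\mathbb E[c(X)M_j/X].$$
On the event $M_j>0$, apply (10) with $x=X$ and multiply by $M_j$. Taking expectations gives
$$\phi_j\big(c(j+1)-c(j)\big)+\phi_j\sigma_{j+1}-(\phi_j+m_j)\sigma_j\le\lambda b_j.\tag{11}$$

For $j<K$, let $u_j=\phi_j^{-1}\sum_{i>j}m_i$. The sum $\sum_{i>j}M_i/X$ is at most 1 and vanishes unless $Y>j$, so $u_j\in[0,1]$. For $1\le j<K$,
$$\phi_j+m_j=u_{j-1}\phi_{j-1}+(1-u_j)\phi_j\le(1+u_{j-1}-u_j)\,\phi_{j-1}\le e^{u_{j-1}-u_j}\phi_{j-1}.$$
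Multiply (11) by $e^{u_j}$ and sum over $j<K$. By the last display, each $\sigma_j$ with $j\ge1$ has a non-negative coefficient on the left, so these terms may be dropped. Since $c$ is non-decreasing and $1\le e^{u_j}\le e$,
$$\mathbb E\,c(Y)=\sum_{j<K}\phi_j\big(c(j+1)-c(j)\big)\le e\lambda\sum_jb_j=e\lambda\,\mathbb E\,c(X).$$
Thus $\mathsf{BR}_{\{1\}}(c)\le e\lambda$.

**Sharpness.** Fix integers $1\le A<B$, put $\theta=A/(A+1)$, and let $s\ge\theta^{-B}$. Define
$$c(y)=\begin{cases}y&y\le A,\\ sy&A<y<B,\\ sy+s^2&y\ge B.\end{cases}$$

Let $Z$ be geometric with $\Pr[Z\ge j]=\theta^j$, so that $\mathbb EZ=A$. Take $X=A$. Let $Y=Z$ if $Z<B-A$, and $Y=B$ otherwise. Since $\mathbb E[Z\mid Z\ge B-A]=B$, for $k\le B-A$ we have
$$\mathbb E(Y-k)^+=A\theta^k=A\Pr[Y\ge k].$$
For $k>B-A$ we have $(Y-k)^+\le A\,\mathbf 1\{Y\ge k\}$. So (6) holds, and
$$\mathsf{BR}_{\{1\}}(c)\ge s^2\theta^{B-A}/A.$$

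Next let $(X,Y)$ be any terminal pair. Identity (9) with $G(y)=A(\theta^{-\min\{y,B\}}-1)$ gives
$$A(\theta^{-B}-1)\Pr[Y\ge B]=\mathbb E\Big[\big(X\theta^{-Y}-A(\theta^{-Y}-1)\big)\mathbf 1\{Y<B\}\Big].$$
The integrand is at most $X$ when $X\le A$, and at most $sX$ otherwise. So the right side is at most $\mathbb E\,c(X)$. Identity (9) with $G(y)=y$ gives $\mathbb EY=\mathbb EX\le\mathbb E\,c(X)$. Since $c(y)\le sy+s^2\mathbf 1\{y\ge B\}$, we conclude that
$$\mathsf{CR}(c)\le s+\frac{s^2}{A(\theta^{-B}-1)}.$$

As $s\to\infty$, the quotient of the two bounds tends to $(1+1/A)^A(1-\theta^B)$. Letting $B\to\infty$ and then $A\to\infty$ gives $e$. ◀
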